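# A short proof of the Murat–Paschos results on the probabilistic maximum independent set problem, with corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Murat and Paschos analysed five strategies for adapting an a priori independent set when the vertices of a graph are present independently at random. We derive their closed forms, optimal solutions and approximation ratios from one chain of inclusions between the five outputs. Their longest argument, on evaluating the fixed-order greedy strategy, is replaced by a two-term recursion that needs $O(2^{n/2})$ operations. Their statement about that strategy needs amendment, and we prove it in corrected form. Their polynomial formula for the fourth strategy is false: we show that this expectation is #P-hard to compute.

**Keywords:** a priori optimization, independent set, complexity, approximation.

## 1 Introduction

In a priori optimization, a solution is chosen before one knows which part of the instance will occur. A prescribed strategy later adapts it to that part, and the aim is to optimize the expected value of the result. This expectation is called the *functional*.

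Murat and Paschos [3] studied maximum independent set under five strategies U1, …, U5, which define five problems PIS1, …, PIS5. Their main result is a classification of these problems by functional, optimal solution and approximation ratio. It is spread over many statements and collected in their conclusions. Theorem 1 below states it as one theorem. The same authors later gave sufficient conditions for polynomially computable functionals in large classes of graph problems [4], and the area is surveyed in [1]. We know of no shorter proof of the classification than the original one.

The proofs in [3] take the strategies one at a time, derive an expression for each functional, and then estimate or compare those expressions. We compare the output *sets* first. One expectation then gives the closed forms, the ranking of the strategies and an upper bound common to all five. No expression for the three difficult functionals is needed for approximation. Several ingredients come from [3]: linearity of expectation, the comparison of U4 with U2, the upper bound $\sum_v p_v$, and the use of sure vertices to prove hardness.

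Two statements of [3] cannot be proved as they stand. The counterexamples are in Appendix A, which the proof of Theorem 1 does not use.

* The formula for U4 in [3, Proposition 3] is false, and the functional is #P-hard. The approximation ratios and comparisons deduced from that formula are true, and we prove them.
* In [3, Theorem 6], the greedy process must start from the present part of the a priori solution $S$, not from the empty set. The exponent in the running time must be $n-|S|$, as in the count made in its proof, not $|S|$. A polynomial allowance for reading the input is also necessary.

References to [3] concern the report of January 2000; we have not compared the journal version. The copy consulted has gaps, notably in Table 1 and Theorems 9, 11–14 and 16. Where necessary, we took the claims from the introduction, the conclusions and the surrounding proofs. We do not treat its side results (higher moments for U1, Proposition 1 and Theorem 9).

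Throughout, $G$ is a graph with vertex set $V$, order $n$, maximum degree $\Delta$ and independence number $\alpha^*$. The neighbourhoods of a vertex and of a set are $\Gamma(v)$ and $\Gamma(X)$. Each vertex $v$ is present with a rational probability $p_v$, independently of the others, and $I$ is the set of present vertices. Let $Z$ be the set of isolated vertices of $G[I]$, and put
$$q_v=\Pr[v\in Z]=p_v\prod_{u\in\Gamma(v)}(1-p_u).$$
For vertex weights $w$, write $w(X)=\sum_{v\in X}w_v$. Let $p_{\min}=\min_v p_v$, and let $W$ be the largest $p$-weight of an independent set. An *operation* is an arithmetic operation, a set operation or a table look-up.

## 2 The modification strategies and the main theorem

### 2.1 The five strategies

Fix an independent set $S$. The present vertices that can still be added to $S\cap I$ form the set
$$R=I\setminus\bigl(S\cup\Gamma(S\cap I)\bigr).$$
Strategy U$k$ returns a set $F_k$, defined as follows.

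* **U1** returns $S\cap I$.
* **U2** adds to $S\cap I$ the output of the minimum-degree greedy algorithm on $G[R]$.
* **U3** starts from $S\cap I$, scans $R$ by increasing degree in $G[V\setminus S]$, and selects each vertex that has no selected neighbour.
* **U4** adds to $S\cap I$ the isolated vertices of $G[R]$.
* **U5** deletes $Z$ from the vertex cover $I\setminus S$ of $G[I]$, and returns the complement in $I$.

Ties are broken by a fixed numbering of $V$. Our U3 is the version analysed in [3, §4.1]. In [3, §2] the degrees are taken in $G[R]$ instead; Theorem 1 also holds for that variant, except for the assertions specific to U3 in part (c).

The functional is $E_k(S)=\mathbb E|F_k|$. Problem PIS$k$ asks for a maximal independent set $S$ maximizing $E_k(S)$, and $\mathrm{OPT}_k$ denotes the maximum. We say that $S$ *has ratio* $\rho$ if $E_k(S)\ge\rho\,\mathrm{OPT}_k$.

### 2.2 The statement

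**Theorem 1.** *Let $S$ be an independent set, $m=n-|S|$ and $0\le r\le 1$.*

**(a) Functionals.** *For every $k$,*
$$E_k(S)=p(S)+\sum_{v\notin S}\Pr[v\in F_k].$$
*Moreover $E_1(S)=p(S)$, $E_5(S)=p(S)+q(V\setminus S)$, and $E_1\le E_5\le E_4\le\min\{E_2,E_3\}$. If $S$ is one side of a bipartition of $G$, then $E_2(S)=E_3(S)=E_4(S)=E_5(S)$.*

**(b) Optimal solutions.** *The optimal solutions of PIS1 and PIS5 are the maximal independent sets of maximum weight for the weights $p$ and $p-q$, respectively. A ratio $r$ for these weighted problems is a ratio $r$ for PIS1 and PIS5, respectively. Both problems are polynomial in bipartite graphs. In general graphs all five problems are NP-hard, even to approximate within $n^{\varepsilon-1}$ for fixed $0<\varepsilon<1$.*

**(c) Evaluation.** *Each $E_k(S)$ can be computed with $2^m n^{O(1)}$ operations. For U3, let $K_v$ consist of $S\cap I$ and the vertices selected before the turn of $v$. Then*
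$$E_3(S)=p(S)+\sum_{v\notin S}p_v\Pr[v\notin\Gamma(K_v)],$$
*and $E_3(S)$ can be computed with $O(\min\{2^{n/2},\,n2^m\})$ operations.*

**(d) Approximation.** *For each of the five problems, $S$ has ratio:*

1. *$r\,p_{\min}$, if $p(S)\ge rW$ or $|S|\ge r\alpha^*$;*
2. *$1/(\Delta+1)$, if $p(S)\ge p(V)/(\Delta+1)$, which holds for the output of the weighted greedy algorithm and hence whenever $p(S)=W$;*
3. *$1/2$, if $G$ is bipartite and $S$ is at least as heavy as each side;*
4. *$\frac{\alpha^*}{n}+\bigl(1-\frac{\alpha^*}{n}\bigr)(1-\pi)^\Delta$, if all probabilities equal $\pi$ and $|S|=\alpha^*$.*

In [3], the ratios in (d) are given for PIS2 or PIS4, and the first has the smaller factor $p_{\min}/(1+\max_v p_v)$ in place of $p_{\min}$.

### 2.3 One chain for the five functionals

**Lemma 1.** *For every $I$, each $F_k$ is the union of $S\cap I$ and an independent subset of $R$, and*
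$$F_1\ \subseteq\ F_5=(S\cap I)\cup(Z\setminus S)\ \subseteq\ F_4\ \subseteq\ F_2\cap F_3.$$
*If $V\setminus S$ is independent, then $F_2=F_3=F_4=F_5$.*

**Proof.** By definition, $F_5=I\setminus((I\setminus S)\setminus Z)=(S\cap I)\cup(Z\setminus S)$. A vertex of $Z\setminus S$ has no present neighbour, so it is an isolated vertex of $G[R]$. An isolated vertex of $G[R]$ lies in every maximal independent set of $G[R]$, so both greedy strategies select it.

If $V\setminus S$ is independent, all neighbours of a vertex of $R$ lie in $S$ and are therefore absent. Then $R=Z\setminus S$, and $F_5$ already contains all of $R$. ∎

By the definition of $R$, each $F_k$ is thus an independent subset of $I$, so $|F_k|\le\min\{\alpha^*,|I|\}$. Taking expectations gives
$$p(S)=E_1(S)\ \le\ p(S)+q(V\setminus S)=E_5(S)\ \le\ E_4(S)\ \le\ E_2(S),\,E_3(S)\ \le\ \min\{\alpha^*,p(V)\}.\tag{1}$$
The first formula in (a) is the expectation of $|F_k|=|S\cap I|+\sum_{v\notin S}\mathbf 1_{\{v\in F_k\}}$. The bipartite assertion is the last sentence of the lemma. This proves (a).

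## 3 The complexity of optimal a priori solutions

By (1),
$$E_1(S)=p(S),\qquad E_5(S)=q(V)+(p-q)(S).$$
Each is a nonnegative constant plus the weight of $S$ for nonnegative vertex weights. Adding a nonnegative constant changes no maximizer and lowers no approximation ratio. Extending $S$ to a maximal independent set does not decrease its weight. This proves the first two assertions of (b).

In a bipartite graph, the weighted problem is solved by the classical minimum-cut construction. Join a source to one side and the other side to a sink, with the weights as capacities. Direct the edges of $G$ from the first side to the second, with infinite capacity. A minimum cut gives a minimum-weight vertex cover, whose complement is the required set. Any faster algorithm for the weighted problem applies equally.

Finally, if all $p_v=1$ and $S$ is maximal, then $R=\emptyset$ and $E_k(S)=|S|$ for every $k$. So each PIS$k$ contains maximum independent set, which is NP-hard to approximate within $n^{\varepsilon-1}$ (Zuckerman [8], following Håstad [2]). This proves (b).

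## 4 The complexity of the functionals

### 4.1 A bound for all strategies

For $k=1,5$, use the closed forms. For $k=2,3,4$, the number of vertices added to $S\cap I$ is a polynomial-time function of $R$, so it suffices to compute the law of $R$.

Start from $V\setminus S$ and visit the vertices $v\in V$ in turn. Delete $\Gamma(v)$ if $v\in S$ is present, and delete $v$ if $v\notin S$ is absent. What remains is $R$. Each step uses a fresh coin, so the table of $2^m$ probabilities for the current set is updated by splitting each entry in two. This takes $O(n2^m)$ operations in all.

### 4.2 Strategy U3

List $V$ as $v_1,\dots,v_n$, with $S$ first and then $V\setminus S$ in the order used by U3. Since $S$ is independent, U3 is a single scan of this list: select a vertex if it is present and has no selected neighbour. The set $K_v$ depends only on vertices preceding $v$. Hence $\Pr[v\in F_3]=p_v\Pr[v\notin\Gamma(K_v)]$ for $v\notin S$, and (a) gives the formula in (c).

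For $X\subseteq V$, let $h(X)$ be the expected number of vertices selected when only $X$ is scanned. Then $h(\emptyset)=0$ and $h(V)=E_3(S)$. Conditioning on the presence of the first vertex $v$ of $X$ gives
$$h(X)=(1-p_v)\,h\bigl(X\setminus\{v\}\bigr)+p_v\Bigl(1+h\bigl(X\setminus(\{v\}\cup\Gamma(v))\bigr)\Bigr).\tag{2}$$

Evaluate (2) from $X=V$, storing each value found. Every set reached with first vertex $v_{i+1}$ has the form
$$\{v_{i+1},\dots,v_n\}\setminus\Gamma(K),\qquad K\subseteq\{v_1,\dots,v_i\},$$
where $K$ is the set selected so far. There are at most $2^i$ choices of $K$ and at most $2^{n-i}$ possible results. Also, $\Gamma(K)$ removes no vertex of $S$: if one remains to be scanned, then $K\subseteq S$. So there are at most $2^m$ possible results. The number of nonempty sets reached is therefore at most
$$\sum_{i=0}^{n-1}2^{\min\{i,\,n-i,\,m\}}=O\bigl(\min\{2^{n/2},\,n2^m\}\bigr),$$
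and each costs $O(1)$ operations. This proves (c).

In particular, the cost is $O(2^{n-|S|})$ when $|S|\le n/2$, and $O(2^{|S|})$ when $|S|\ge n/2$. Branching on a vertex and storing subproblems is standard for deterministic independent set problems (see [6]), and the $2^{n/2}$ count for a fixed order is folklore there.

## 5 Approximating optimal solutions

By (1), for every $k$,
$$E_k(S)\ge p(S),\qquad \mathrm{OPT}_k\le\alpha^*,\qquad \mathrm{OPT}_k\le p(V).$$
The four cases of (d) follow in order.

1. Since $W\ge p_{\min}\alpha^*$, either hypothesis gives $p(S)\ge r\,p_{\min}\alpha^*$.
2. The ratio is immediate, and the assertion about the algorithm is the usual charging argument (compare [7]). The weighted greedy algorithm selects an isolated vertex if there is one. Otherwise it selects a vertex $v$ maximizing $p_v/d(v)$, where $d$ is the current degree. It deletes the selected vertex with its neighbours and repeats. Each of the $d(v)$ neighbours has weight at most $\Delta p_v/d(v)$. So a step gains $p_v$ and deletes weight at most $(\Delta+1)p_v$. Summing over the steps gives $p(V)\le(\Delta+1)p(S)$.
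3. Here $p(S)\ge p(V)/2$.
4. For $k=1$, the set $S$ is optimal. For $k\ge2$, we have $E_k(S)\ge E_5(S)\ge\pi\alpha^*+(n-\alpha^*)\pi(1-\pi)^\Delta$, while $\mathrm{OPT}_k\le\pi n$.

This completes the proof of Theorem 1. ∎

The hypotheses of cases 1–3 persist when $S$ is extended to a maximal independent set. Given any polynomial algorithm of ratio $r$ for weighted independent set, keep the heavier of its output and the greedy output, and extend it. This achieves ratio $\max\{r\,p_{\min},\,1/(\Delta+1)\}$ in polynomial time for all five problems.

## 6 Conclusions

Table 1 shows which arguments have been replaced.

**Table 1.** The two proofs compared.

| Result in [3] | Argument there | Argument here |
|---|---|---|
| General formula; PIS1 (Theorems 1–5) | Linearity of expectation | The same idea |
| Evaluation of U3 (Theorem 6) | Two recurrences and a change of summation variable | One conditioning, (2) |
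| Ratios for PIS2 (Theorems 10, 11; Proposition 2) | Separate bounds on the retained and added vertices | The whole output is an independent subset of $I$ |
| Ratios for PIS4 (§5.2) | Estimates of a nested product | The chain (1) |
| A side of a bipartite graph as a priori solution (§§4.4, 5.3) | Treated separately for U2 and U4 | $R=Z\setminus S$ |
| PIS5 (§6) | A vertex-cover functional imported from another paper | $F_5=(S\cap I)\cup(Z\setminus S)$ |
| Ranking of the strategies, (28) | Comparison of product formulas | Lemma 1 |

The functionals that the proof avoids writing in closed form are exactly the hard ones.

**Proposition 1.** *Computing each of $E_2(S)$, $E_3(S)$ and $E_4(S)$ is #P-hard, even if $G$ is bipartite, $S$ is maximal and all probabilities lie in $\{1/2,1\}$.*

## References

[1] N. Boria and V. Th. Paschos. *Optimization in dynamic environments.* Cahier du LAMSADE 314, 2011.

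[2] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Math.* 182 (1999), 105–142.

[3] C. Murat and V. Th. Paschos. *A priori optimization for the probabilistic maximum independent set problem.* Cahier du LAMSADE 166, January 2000. Journal version: *Theoret. Comput. Sci.* 270 (2002), 561–590.

[4] C. Murat and V. Th. Paschos. Probabilistic optimization in graph-problems. *Algorithmic Oper. Res.* 5(1) (2009), 49–64.

[5] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.* 12 (1983), 777–788.

[6] J. M. Robson. Algorithms for maximum independent sets. *J. Algorithms* 7 (1986), 425–440.

[7] S. Sakai, M. Togasaki and K. Yamazaki. A note on greedy algorithms for the maximum weighted independent set problem. *Discrete Appl. Math.* 126 (2003), 313–322.

[8] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* 3 (2007), 103–128.

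## A Proof of Proposition 1 and the corrections

### A.1 The reduction

Counting the vertex covers of a graph is #P-complete [5]. Let $H$ be a graph with vertex set $A$ and edge set $D$, where $|D|\ge2$. Build $G$ on $A\cup D\cup\{z,s\}$ by joining each $e\in D$ to its two ends and to $z$, and joining $z$ to $s$. This graph is bipartite, with sides $A\cup\{z\}$ and $D\cup\{s\}$. The set $S=A\cup\{s\}$ is a maximal independent set. Give its vertices probability $1/2$ and all other vertices probability $1$.

Let $Y$ be the set of edges of $H$ with no end in $I$. Then $\mathbb E|Y|=|D|/4$, and $c=\Pr[Y=\emptyset]$ is the number of vertex covers of $H$ divided by $2^{|A|}$. The presence of $s$ is independent of $Y$.

* If $s$ is present, then $R=Y$ is independent, and U2, U3 and U4 each add $|Y|$ vertices.
* If $s$ is absent, then $G[R]$ is a star with centre $z$ and leaf set $Y$. Strategy U4 adds $\mathbf 1_{\{Y=\emptyset\}}$ vertices, whereas U2 and U3 add $|Y|+\mathbf 1_{\{Y=\emptyset\}}$.

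Hence
$$E_4(S)=\frac{|A|+1}{2}+\frac{|D|}{8}+\frac c2,\qquad E_2(S)=E_3(S)=E_4(S)+\frac{|D|}{8}.\tag{3}$$
Each of these values determines $c$. ∎

Conversely, write $p_v=a_v/b_v$ and decide the presence of $v$ by a fair $b_v$-sided die. Then $E_k(S)\prod_v b_v$ counts the pairs formed by an outcome of the dice and a vertex of $F_k$, so it is a #P function. The three evaluation problems are therefore equivalent under polynomial-time Turing reductions. This gives a precise form to the comparison of U2 with U3 in [3, Theorem 7].

### A.2 The formula for U4

With $t_v=\Pr[v\in R]$, the formula of [3, Proposition 3] reads
$$p(S)+\sum_{v\notin S}t_v\prod_{u\in\Gamma(v)\setminus S}(1-t_u).$$
It treats the events $\{u\in R\}$ as independent, although vertices may share neighbours in $S$. On the graph above, it gives the value of $E_4(S)$ in (3) with $(3/4)^{|D|}$ in place of $c$. If $H$ is a path with two edges, then $c=5/8$. The formula gives $81/32$, whereas the true value is $82/32$.

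### A.3 The statement for U3

If the greedy process on $V\setminus S$ starts from the empty set, the identity of [3, Theorem 6] gives the value $2$ on a single edge with sure endpoints. The true value is $1$. The recurrence used there for the running time also multiplies probabilities of dependent events. On a triangle with probabilities $1/2$, it says that the third vertex is unblocked with probability $3/8$, instead of $1/4$.

A running time of $2^{|S|}n^{O(1)}$ would put every #P function in polynomial time. To see this, take the graph of §A.1, of order $N$. Attach $N$ pendant vertices to each $e\in D$ and $2N$ to $z$, and then add a vertex $u$ adjacent to all others. Give every new vertex probability $0$. With the maximal independent set $\{u\}$ as a priori solution, U3 scans $A\cup\{s\}$, then $D$, then $z$. Its functional is therefore still the value of $E_3$ in (3).

Finally, $O(2^{n-|S|})$ cannot hold without some dependence on $n$. If $S$ is the set of leaves of a star, then $n-|S|=1$, but the functional depends on all $n$ probabilities.
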